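# DISTRIBUTED NASH EQUILIBRIUM TRACKING IN RANDOMLY PERTURBED NON-MONOTONE GAMES

Claude

*Autonomous unpublished manuscript*

Ma, Yang and Chen bounded the error of tracking a time-varying Nash equilibrium by $O(h)$, where $h$ is the sampling interval, under a cocoercivity assumption. We obtain this order without monotonicity, uniqueness, or a continuous equilibrium trajectory. We assume that each cost is convex in its player's action, that the pseudogradient is Lipschitz in actions and time, and that it grows linearly and has nonzero degree at infinity. If the costs receive one random linear perturbation, then at each step after a transient the distance to an exact equilibrium of the perturbed game exceeds $\lambda h$ with probability $O((\log\lambda)^\theta/\lambda)$, for any fixed $\theta\in(1,2]$. Each player evaluates one partial derivative and communicates once per step. The tail is optimal up to the logarithm, and the perturbation cannot be omitted. The constant is exponential in the number of players, which is unavoidable. For pseudogradients with bounded continuous derivatives up to order $p$, the error improves to $O(h^p)$ in probability.

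Keywords: non-monotone games, Nash equilibrium tracking, smoothed analysis, topological degree

Classification: 91A10, 90C33, 68W15

## 1. INTRODUCTION

When the costs in a non-cooperative game change over time, its Nash equilibria (NE) move. Players who sample their costs every $h$ time units, and who talk only to their neighbors, cannot solve each sampled game before the next one arrives. The tracking problem asks how close to equilibrium they can stay.

Ma, Yang and Chen [11, Theorem 3.4] bound the error of a distributed ADMM by a geometric transient plus $O(h)$, assuming that the extended pseudogradient is cocoercive. For strongly monotone games, Chen, Ma, Yi and Hong [4] reach $O(h^2)$ along a twice differentiable NE trajectory, and Bianchi, Benenati and Grammatico [3] allow coupling constraints. Centralized methods reach higher orders near a smooth, regular solution branch [6, 10]. For general nonconvex minimization, the guarantee in [10] is $O(\sqrt h)$ for the average gradient norm. Distributed NE seeking in static games has been extended to hypomonotone regimes [8].

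Without monotonicity, equilibria may be unstable, and they may collide and vanish. The players must then already know another equilibrium, possibly a distant one. For static problems, exclusion algorithms [9] search globally by discarding cells that contain no zero, and the Brouwer degree certifies existence from boundary signs [7]. Closest to our analysis, Attias, Dagan, Daskalakis, Yao and Zampetakis [1, Theorem 1.13] show that such a search finds a point of residual $\varepsilon$ for a randomly perturbed Lipschitz map in expected time $2^{O(N)}\log(1/\varepsilon)$, where $N$ is the dimension. We use exclusion, degree certificates, and their idea of bounding the expected number of surviving cells.

Two obstacles remain for tracking. A small residual does not imply a nearby equilibrium. Also, rerunning a search through $\log(1/h)$ scales lets the game drift by order $h\log(1/h)$. We therefore run all scales at once, refreshing each only as often as its data expire. Cells on the walls of coarse grids get priority, since information on the walls is enough to compute a degree.

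Our contributions hold under the convexity, Lipschitz and growth assumptions of Section 2.

- We give a deterministic distributed algorithm that always outputs a valid error bound. After a random linear perturbation of the game and a transient, this bound is $O(h)$ in probability, uniformly in time (Theorem 3.4(c)).
- Without perturbation, the error after the transient is $O(h)$ whenever the current equilibria are finite in number and satisfy a linear error bound. Under the hypotheses of [11] we recover a geometric transient plus $O(h)$ (Theorem 3.4(a),(b)).
- For perturbed games whose pseudogradients have bounded continuous derivatives up to order $p$, the error is $O(h^p)$ in probability (Theorem 3.6).
- The perturbation, the $1/\lambda$ tail and the exponential dependence on the number of players are all necessary (Propositions 4.1 and 4.2).

We count evaluations and messages, and do not limit local computation. For strongly monotone games the methods above remain much cheaper.

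Section 2 formulates the problem and Section 3 presents the algorithm and its analysis. Section 4 gives examples and lower bounds, and Section 5 concludes. Two proofs are in the Appendix.

## 2. PRELIMINARIES AND PROBLEM FORMULATION

### 2.1. Basic notations and notions

All norms, distances and diameters refer to the maximum norm. We write $Q(a,r)=\{x:\|x-a\|\le r\}$, $[u]_+=\max\{u,0\}$ and $\log=\log_2$.

Let $W\subset\mathbb R^N$ be a finite union of closed cubes, and let $F$ be continuous and nonzero on $\partial W$. Then $\deg(F,W)$ denotes the Brouwer degree of $F$ on the interior of $W$ at the value $0$. We use three standard properties [5]. Nonzero degree implies a zero. The degree is invariant under homotopies without boundary zeros. It is additive over disjoint open subsets that together contain all the zeros.

We also use the Hardy–Littlewood inequality for cubes: for a finite Borel measure $\nu$ on $\mathbb R^N$ and $\alpha>0$,
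$$\operatorname{vol}\{\xi:\ \nu(Q(\xi,r))\ge\alpha\operatorname{vol}Q(\xi,r)\text{ for some }r>0\}\le 3^N\nu(\mathbb R^N)/\alpha. \tag{1}$$

### 2.2. Graph theory

The $N\ge2$ players are the vertices of a graph with hop distance $d(i,j)$ and diameter $D$.

**Assumption 1.** The communication graph is connected and undirected.

Suppose each player produces one number per step. At step $k$, player $i$ sends its neighbors, for each $j$, the number produced by $j$ at step $k-d(i,j)$. By induction on the distance, this number has arrived in time. Messages therefore contain $N$ reals, as in [11], and at the start of step $k$ everyone knows all numbers from steps $s\le k-D$.

### 2.3. Problem formulation

Player $i$ has an action $x_i\in\mathbb R$ and a cost $f_i^t(x)$, $t\ge0$. The pseudogradient is $F^t(x)=[\nabla_if_i^t(x)]_{i=1}^N$. At step $k$, that is, at time $t_k=kh$, player $i$ evaluates $\nabla_if_i^{t_k}$ at one point of its choice, plays $x_i(k)$, and sends a message to its neighbors. It learns about other players only through messages.

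**Assumption 2.** Each $f_i^t$ is differentiable and convex in $x_i$. There are $L,c_0>0$ such that
$$\|F^t(x)-F^s(y)\|\le L\|x-y\|+c_0|t-s|\qquad\text{for all }x,y,t,s.$$

**Assumption 3.** There are $\gamma>0$, $b\ge0$ and points $z(t)$ such that
$$\|F^t(x)\|\ge\gamma\|x-z(t)\|-b\qquad\text{for all }x,t,$$
and $\deg(F^t,Q(0,r))\ne0$ for each $t$ and all sufficiently large $r$.

The players know the constants, but not $z(t)$. Necessarily $\gamma\le L$. The NE set $E(t)=\{x:F^t(x)=0\}$ is nonempty and compact, and the tracking error is
$$e_k=\operatorname{dist}(x(k),E(t_k)).$$

Given Assumption 2, Assumption 3 holds in each of the following cases.

- $F^t$ is $\mu$-strongly monotone. Take $b=0$ and $\gamma=\mu/\sqrt N$.
- The costs are $\mu$-strongly convex in the players' own actions, and all best responses lie in $[-R,R]$. Take $z=0$, $\gamma=\mu$, $b=\mu R$. The degree is $1$, because $F_i^t(x)$ has the sign of $x_i$ when $|x_i|>R$.
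- $F^t(x)=Ax+w(t)+g^t(x)$, with $A$ any invertible matrix and $g$ uniformly bounded. Take $z=-A^{-1}w$, $\gamma=1/\|A^{-1}\|$, $b=\sup\|g\|$. The degree is $\operatorname{sign}\det A$.

The setting of [11] belongs to the first case. Apply the cocoercivity inequality (37) of that paper to two stacks of estimates with the same own actions. Its left side vanishes, so $\nabla_if_i^t$ depends only on $x_i$. This function is then Lipschitz by cocoercivity and strongly increasing by strong convexity. We read the constant $c_0$ in (50)–(51) of [11] as a uniform bound on its time derivative.

For $\sigma>0$, the *$\sigma$-perturbed game* has costs $f_i^t(x)-\xi_ix_i$. The vector $\xi$ is uniform on $[-\sigma,\sigma]^N$ and is drawn once, after the whole family $f_i^t$ has been fixed. Its pseudogradient $F^t-\xi$ satisfies Assumptions 2 and 3 with $b+\sigma$ in place of $b$. For a perturbed game, $E(t)$ and $e_k$ refer to that game's equilibria.

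## 3. MAIN RESULT

### 3.1. Algorithm design

The common inputs are $\beta\ge b$, $\theta\in(1,2]$, a point $a_0$ and a bound $\rho_0\ge\|F^0(a_0)\|$. At step $k$ all players evaluate at the same point $q_k$, producing $v_k=F^{t_k}(q_k)$. Every decision uses only values from steps $s\le k-D$, with a fixed rule for ties. All players therefore make the same decisions, and each knows the whole vector $x(k)$.

**Coarse location.** Put $n=\lceil2L/\gamma\rceil$ and $T=2n^N+D$. Cycle $l$ consists of steps $lT,\dots,(l+1)T-1$. Split $Q(a_l,(\rho_l+2\beta)/\gamma)$ into $n^N$ equal cubes, and evaluate their centers at the first $n^N$ odd steps of the cycle. Let $a_{l+1}$ be a center with the least observed norm, and let $\rho_{l+1}$ be that norm plus $c_0Th$. For $k$ in cycle $l$ put
$$\bar r_k=(\rho_l+c_0Th+2\beta)/\gamma .$$

**Levels.** Put
$$\varepsilon_j=2^jc_0h,\qquad \delta_j=\varepsilon_j/L .$$
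Let $J\ge0$ be the least integer with $\varepsilon_J\ge\beta$. Let $j_0\ge8$ be the least integer with $2^{j_0-1}\ge D$ and $\sum_{j\ge j_0}j^{-\theta}\le1/2$. Then $2^{j_0}\le C_\theta N$ for a constant $C_\theta$. The levels are $j_0,\dots,J$, and there are none if $J<j_0$.

A *$j$-cell* is a closed cube of the grid $\delta_j\mathbb Z^N$. The walls of the $m$-cells form the set
$$S_m=\{x:\ x_i\in\delta_m\mathbb Z\text{ for some }i\},$$
and $S_{m+1}\subset S_m$. The *rank* of a cell is the largest $m\le J$ for which it meets $S_m$.

**Schedule.** Let $P_j$ be the least power of two that is at least $j^\theta$, so that $P_j<2j^\theta\le2^{j-1}$. Assign to level $j$ a residue class modulo $P_j$, disjoint from the odd numbers and from the classes of the lower levels. This is possible because those sets are unions of classes modulo $P_j$, of total density less than one.

A *$j$-block* consists of $2^j$ consecutive steps starting at a multiple of $2^j$. In its first half, level $j$ owns
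$$B_j=2^{j-1}/P_j>2^j/(4j^\theta) \tag{2}$$
steps. The values obtained at these steps are known to everyone when the block ends.

**Certificates.** Let $u_s$ be a signed coordinate vector with $\langle u_s,v_s\rangle=\|v_s\|$. Define
$$G_k(x)=\sum_{0\le s\le k-D}\big[\|v_s\|-L\|x-q_s\|-c_0(t_k-t_s)\big]_+\,u_s . \tag{3}$$
A finite union $W$ of $j_0$-cells is *certified* at step $k$ if $G_k\ne0$ on $\partial W$ and $\deg(G_k,W)\ne0$. Since $G_k$ is piecewise affine with bounded support, listing the certified sets is a finite computation.

**Algorithm 3.1** (Multiscale NE tracking). At each step $k$, with $l=\lfloor k/T\rfloor$, every player $i$ does the following.

1. For each level $j$ whose block starts at $k$, form a list of *candidates*, sorted by decreasing rank.
   - For $j=J$, list the $J$-cells that meet $Q(a_l,15\varepsilon_J/\gamma)$.
   - For $j<J$, list the $j$-cells contained in survivors of the last completed $(j+1)$-block, if there is one.
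2. Evaluate at the scheduled point. Odd steps serve coarse location. In each of its blocks, level $j$ evaluates the centers of its first $B_j$ candidates, or all of them if there are fewer. At unused steps take $q_k=a_l$.
3. For each block that ended at step $k-1$, classify its evaluated cells. A $j$-cell *survives* if its observed norm is at most $5\varepsilon_j$, and is *discarded* otherwise. This classification is available to item 1 at the same step.
4. If a certified set has diameter less than $\bar r_k$, choose one of least diameter. Let $r_k$ be its diameter and $x(k)$ one of its points. Otherwise put $r_k=\bar r_k$ and $x(k)=a_l$.
5. Play $x_i(k)$ and relay values as in Section 2.2.

### 3.2. Convergence analysis

Assumptions 1–3 are in force throughout. Assumption 3 and the triangle inequality give
$$\|x-y\|\le\big(\|F^t(x)\|+\|F^t(y)\|+2\beta\big)/\gamma\qquad\text{for all }x,y,t. \tag{4}$$

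**Lemma 3.1.** For $k$ in cycle $l$,
$$\|F^{t_k}(a_l)\|\le\rho_l+c_0Th\le2^{-l}\rho_0+2\beta+5c_0Th,$$
and $E(t_k)\subset Q(a_l,\bar r_k)$.

*Proof.* The definition of $\rho_l$ and Assumption 2 give $\|F^{t_{lT}}(a_l)\|\le\rho_l$. This yields the first inequality and, by (4), the inclusion. It also shows that the cube searched in cycle $l$ contains a zero of $F^{t_{lT}}$. The center nearest to that zero has observed norm at most
$$\frac{L(\rho_l+2\beta)}{\gamma n}+c_0Th\le\frac{\rho_l}2+\beta+c_0Th .$$
Hence $\rho_{l+1}\le\rho_l/2+\beta+2c_0Th$, and iterating gives the second inequality. □

**Lemma 3.2.** If some bracket in (3) is positive at $x$, then $\langle G_k(x),F^{t_k}(x)\rangle>0$. Consequently $\deg(G_k,W)=\deg(F^{t_k},W)$ whenever $G_k\neq0$ on $\partial W$.

*Proof.* We have $\langle u_s,F^{t_k}(x)\rangle\ge\|v_s\|-\|F^{t_k}(x)-v_s\|$. By Assumption 2, this is at least the expression inside the $s$-th bracket. So $\langle G_k(x),F^{t_k}(x)\rangle$ is at least the sum of the squared brackets. In particular, wherever $G_k(x)\ne0$, the segment from $G_k(x)$ to $F^{t_k}(x)$ avoids zero. Homotopy invariance finishes the proof. □

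For $\beta>0$ define the length of the transient by
$$k_0=T\big\lceil\log\max\{1,\rho_0/\beta\}\big\rceil+\frac{8\beta}{c_0h}.$$
Its duration is $k_0h=8\beta/c_0+O(h)$. The main case of the analysis is that of small $h$, namely
$$5c_0Th\le\beta,\qquad J>j_0,\qquad B_J\ge(30L/\gamma+2)^N. \tag{5}$$

Call a $j$-cell *critical* at step $k$ if $\|F^{t_k}\|\le20\varepsilon_j$ throughout it. The next lemma bounds $r_k$ using only the game at time $t_k$. Earlier bifurcations, and earlier lists that were too long to evaluate, play no role.

**Lemma 3.3.** Assume (5), $k\ge k_0$ and $j_0\le m<J$.

(i) Suppose that no critical $j_0$-cell meets $S_m$, and that at most $B_j$ critical $j$-cells meet $S_m$ for each $j_0<j<J$. Then $r_k\le\delta_m$.

(ii) Suppose that for each $m\le j<J$ there are at most $n_*$ critical $j$-cells, and $n_*\le B_j$. Then $r_k\le n_*\delta_m$.

*Proof.* The proof is given in Section 6.1. □

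**Theorem 3.4.** Under Assumptions 1–3, for every $h>0$, Algorithm 3.1 satisfies $e_k\le r_k$ for all $k$. Moreover:

(a) For all $k$,
$$r_k\le\big(2^{-\lfloor k/T\rfloor}\rho_0+4\beta+5c_0Th\big)/\gamma .$$
If $b=0$, the choice $\beta=0$ gives a geometric transient plus $O(h)$.

(b) Let $\beta>0$ and $k\ge k_0$. Suppose that $E(t_k)$ has at most $M$ points and that $\|F^{t_k}(x)\|\ge\gamma'\operatorname{dist}(x,E(t_k))$ for all $x$, where $\gamma'>0$. Then $r_k\le C'c_0h/L$, where $C'$ depends only on $N,\theta,M,L/\gamma$ and $L/\gamma'$.

(c) Run the algorithm on the $\sigma$-perturbed game, with $\beta=b+\sigma$ and $\rho_0\ge\|F^0(a_0)\|+\sigma$. Then for all $k\ge k_0$ and all $\lambda\ge2$,
$$\mathbb P\Big(r_k>\lambda\,\frac{c_0h}{L}\Big)\le C^N\,\frac{(\log\lambda)^\theta}{\lambda}, \tag{6}$$
where $C$ depends only on $\theta$, $L/\gamma$ and $b/\sigma$.

*Proof.* By Lemma 3.2, every certified set contains an equilibrium. Together with Lemma 3.1 and $r_k\le\bar r_k$, this proves $e_k\le r_k$ and (a). For $k\ge k_0$, part (a) gives
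$$r_k\le5(\beta+c_0Th)/\gamma. \tag{7}$$

Suppose (5) fails. Using $\beta\le2^Jc_0h$, $D<N$, $2^{j_0}\le C_\theta N$ and (2), we get $\beta\le C_1^Nc_0h$. Then (7) gives $r_k\le C_2^N\delta_0$. Here $C_1,C_2$ depend only on $\theta$ and $L/\gamma$. This implies (b), and it implies (c) for $C\ge C_2$. From now on assume (5).

*Part (b).* The center of a critical $j$-cell lies within $20\varepsilon_j/\gamma'$ of an equilibrium. So there are at most $n_*=M(40L/\gamma'+1)^N$ such cells. Let $m\ge j_0$ be the least integer with $2^m/(4m^2)\ge n_*$. It is bounded in terms of the stated parameters, and $B_j\ge n_*$ for $j\ge m$. If $m<J$, apply Lemma 3.3(ii). Otherwise $\beta\le2^mc_0h$, and (7) applies.

*Part (c).* Fix $m$ with $j_0\le m<J$. Let $H$ be the unperturbed pseudogradient at time $t_k$, and set
$$R=21\beta/\gamma,\qquad K=Q(z(t_k),R),\qquad V=(240LR)^N,\qquad \Lambda=2^{j_0}m^\theta .$$
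For $j<J$ we have $\varepsilon_j<\beta$, so Assumption 3 places every critical $j$-cell inside $K$. For $\xi\in\mathbb R^N$, let $n_j(\xi)$ count the $j$-cells in $K$ that meet $S_m$ and on which $\|H-\xi\|\le20\varepsilon_j$. By Lemma 3.3(i), $r_k>\delta_m$ requires
$$n_{j_0}(\xi)\ge1,\qquad\text{or}\qquad n_j(\xi)>B_j\ \text{ for some }j_0<j<J. \tag{8}$$

First consider the levels $j>m$. The cube $K$ contains at most $(2R/\delta_j)^N$ cells. Each is counted only for $\xi$ in a cube of side $40\varepsilon_j$, so $\int n_j\,d\xi\le(80LR)^N\le V$. By Markov's inequality and (2), these levels contribute to (8) a set of volume at most
$$4V\sum_{j>m}j^\theta2^{-j}\le4Vm^{\theta-2}(m^2+4m+6)2^{-m}\le V\Lambda2^{-m}. \tag{9}$$

We treat the levels $j\le m$ together. Define a measure $\nu$ by letting $\nu(Y)$ be the $(N-1)$-dimensional area of $\{x\in S_m\cap K:H(x)\in Y\}$. Since $\delta_m<\beta/L\le R$,
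$$\nu(\mathbb R^N)\le N(2R/\delta_m+1)(2R)^{N-1}\le2N(2R)^N/\delta_m .$$
If (8) occurs at a level $j\le m$, then $n_j(\xi)\ge2^j/\Lambda$. A $j$-cell that meets $S_m$ has a whole facet in $S_m$, and each facet belongs to two cells. Therefore
$$\nu\big(Q(\xi,20\varepsilon_j)\big)\ge\frac{n_j(\xi)\,\delta_j^{N-1}}2\ge\frac{\delta_j^N}{2\Lambda\delta_0}=\frac{\operatorname{vol}Q(\xi,20\varepsilon_j)}{2\Lambda\delta_0(40L)^N}.$$
The last denominator does not depend on $j$. By (1), all these levels together contribute volume at most
$$3^N\cdot2\Lambda\delta_0(40L)^N\cdot2N(2R)^N/\delta_m=4NV\Lambda2^{-m}. \tag{10}$$

Adding (9) and (10) and dividing by $(2\sigma)^N$ gives
$$\mathbb P(r_k>\delta_m)\le(4N+1)\Big(\frac{2520L\beta}{\gamma\sigma}\Big)^N2^{j_0}\,\frac{m^\theta}{2^m}. \tag{11}$$

If $2^{j_0}\le\lambda<2^J$, then (6) follows from (11) with $m=\lfloor\log\lambda\rfloor$. If $\lambda<2^{j_0}$, then (6) is trivial for $C$ large enough. Finally let $\lambda\ge2^J$. By (5) and (7), $r_k\le6\beta/\gamma\le(6L/\gamma)\delta_J$. So the probability in (6) vanishes unless $\lambda<(12L/\gamma)2^{J-1}$, and in that case (11) with $m=J-1$ gives (6). □

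**Remark 3.5.** The algorithm does not depend on $\lambda$, and the right side of (6) depends on neither $h$ nor $k$. Integrating the tail gives
$$\sup_{k\ge k_0}\big(\mathbb E\,e_k^q\big)^{1/q}=O(h)\qquad\text{for every }0<q<1 .$$
Inequality (6) concerns each step separately. It therefore also bounds the expected fraction of steps, in any window after $k_0$, at which the error exceeds $\lambda c_0h/L$.

In smooth games, local interpolation raises the order. Polynomial extrapolation is a familiar device along a single branch [10]. Here Theorem 3.4 supplies the branch.

**Theorem 3.6.** In the setting of Theorem 3.4(c), let $p\ge2$. Suppose that $(x,t)\mapsto F^t(x)$ is $C^p$, with bounded derivatives of orders $1,\dots,p$. Then there is an algorithm with the same evaluations and messages per step that has the following property. For every $\eta\in(0,1)$ there are $C_\eta,h_\eta>0$ such that
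$$\mathbb P(e_k>C_\eta h^p)\le\eta\qquad\text{whenever }h\le h_\eta\text{ and }t_k\ge1+8\beta/c_0 .$$

*Proof.* The proof is given in Section 6.2. □

## 4. EXAMPLES

The examples are analytical. The first has no equilibrium trajectory to follow. Let $\operatorname{sat}$ be the projection onto $[-1,1]$, and take
$$f_1^t=\tfrac12(x_1-x_2)^2,\qquad f_2^t=\tfrac12\big(x_2-2\operatorname{sat}(x_1)-2\sin t\big)^2 .$$
This game is of the third type listed in Section 2.3. The equilibria of its perturbation satisfy
$$x_1-2\operatorname{sat}(x_1)=2\sin t+\xi_1+\xi_2 .$$
For $\sigma<1/2$, the right side increases from below $-1$ to above $1$ in every period. A continuous solution would pass through $x_1=-1$, where the left side is $1$, before reaching $x_1=1$, where it is $-1$. This is impossible, so every selection of equilibria jumps in every period. Theorem 3.4(c) still applies.

The next two families show the limits of any tracking method. Algorithms may be randomized, and probabilities include their randomness.

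**Proposition 4.1.** Let $Dh/2\le r\le1/4$. For every distributed algorithm there is a game satisfying Assumptions 2 and 3, with $L=3$, $c_0=1$, $\gamma=1/3$, $b=1$, whose $1$-perturbation has
$$\limsup_{k\to\infty}\mathbb P(e_k>r)\ge\frac{Dh}{16r}.$$
There is also such a game for which, without perturbation, $\limsup_k\mathbb P(e_k>r)\ge1/2$.

*Proof.* Number the players so that $d(1,2)=D$. Put $\kappa=Dh/(2r)\le1$, so that $Dh\le\kappa/2$. Let $\psi$ be odd and continuous, with slope $\kappa$ on $[-1,1]$ and slope $1$ elsewhere. On $[2lDh,(2l+2)Dh]$ let $g$ be the symmetric tent of height $Dh$, multiplied by a sign $\omega_l$. Define
$$F_1=x_1-x_2+\psi(x_1),\qquad F_2=x_2-x_1-g(t),\qquad F_i=x_i\quad(i>2),$$
and obtain $f_i^t$ by integrating $F_i$ in $x_i$. Only player 2's cost involves $g$.

The map $F$ is the gradient of a strongly convex function, so it has degree $1$ and every perturbation has a unique zero. From $F_1+F_2=\psi(x_1)-g$ we get $|x_1|\le2\|F\|+3/2$, and then $\|x\|\le3\|F\|+2$. The assumptions follow.

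The perturbed equilibrium satisfies $\psi(x_1)=g+\zeta$, where $\zeta=\xi_1+\xi_2$. Let $k=(2l+1)D$. The action $x_1(k)$ depends on player 2's costs only up to step $2lD$, and hence not on $\omega_l$. If $|\zeta|\le\kappa/2$, the two possible equilibrium actions are $(\zeta\pm Dh)/\kappa$. They differ by $4r$, so $e_k>r$ for at least one sign.

Now choose the signs independently and uniformly. Since $\mathbb P(|\zeta|\le\kappa/2)\ge\kappa/4$, the average of $\mathbb P(e_k>r)$ over the signs is at least $\kappa/8$ for every $l$. By the reverse Fatou lemma, some sign sequence has limit superior at least $\kappa/8=Dh/(16r)$. For $\xi=0$ the same argument gives $1/2$. □

With $\lambda=3r/h$, the first bound equals $3D/(16\lambda)$. For fixed $N$, (6) is therefore optimal in $\lambda$ up to the factor $(\log\lambda)^\theta$. With $r=1/4$, the second bound shows that the worst-case error over unperturbed games does not tend to zero with $h$.

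For the dependence on $N$ we use the fixed-point lower bound of Babichenko [2]. It states that there are absolute constants $L_*,\varepsilon_*,c_*>0$ with the following property for all large $n$. For every randomized algorithm making fewer than $2^{c_*n}$ value queries, there is an $L_*$-Lipschitz map $\varphi:[0,1]^n\to[0,1]^n$ on which it fails, with probability at least $1/2$, to output a point with $\|\varphi(x)-x\|\le\varepsilon_*$. A static smoothed lower bound of this kind appears in [1].

**Proposition 4.2.** There are absolute constants $L,\sigma,r,c>0$ with the following property. Let $N$ be large and even, and let $1/h\le2^{cN}$ be an integer. For every algorithm in the model of Section 2.3 there is a game satisfying Assumptions 2 and 3, with constants $L$, $c_0=1$, $\gamma=b=1/2$, whose $\sigma$-perturbation has $\limsup_k\mathbb P(e_k>r)\ge1/2$.

*Proof.* Write $N=2n$, and let $\Pi$ be the projection onto $[0,1]^n$. Given maps $\varphi_0,\varphi_1,\dots$ as above, let $\varphi^t$ equal $\varphi_l\circ\Pi$ at $t=l$ and be affine in $t$ between integers. Put
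$$F^t(x,y)=\big(x-y,\ y-\varphi^t(x)\big).$$
This is the pseudogradient of a game with the stated constants and $L=2+L_*$.

Take $\sigma=\varepsilon_*/4$ and $r=\varepsilon_*/(2+2L_*)$. A perturbed equilibrium at time $l$ satisfies $\|\Pi x-\varphi_l(\Pi x)\|\le2\sigma$. Any profile within $r$ of it therefore yields an $\varepsilon_*$-fixed point of $\varphi_l$.

Once $\varphi_0,\dots,\varphi_{l-1}$ are fixed, drawing $\xi$ and simulating the players up to time $l$ takes at most $N/h$ queries to $\varphi_l$. For $c=c_*/4$ and large $N$, this is fewer than $2^{c_*n}$. So some $\varphi_l$ makes the error at time $l$ exceed $r$ with probability at least $1/2$. Choose the maps successively in this way. □

Taking $1/h=\lfloor2^{cN}\rfloor$ and $\lambda=rL/h$ shows that the factor $C^N$ in (6) cannot be replaced by a subexponential one.

## 5. CONCLUSION

The tracking order $O(h)$ does not depend on monotonicity. Under Assumptions 1–3 it holds in probability after one random linear perturbation, even when equilibria appear and vanish, and smoothness raises it to $O(h^p)$. We have not determined whether a logarithmic factor is needed in (6). Reducing the local computation also remains open.

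## 6. APPENDIX

### 6.1. Proof of Lemma 3.3

Write $F=F^{t_k}$.

**Step 1: a chain of blocks.** Let $I_{j_0}$ be the last $j_0$-block completed before step $k$. Given $I_j$, with first step $s_j$, let $I_{j+1}$ be the last $(j+1)$-block completed before $s_j$. The candidates of $I_j$ are then the $j$-cells inside the survivors of $I_{j+1}$.

With $s_{j_0-1}=k$ we have $s_{j-1}-s_j<2^{j+1}$. Hence $k-s_j<2^{j+2}$, that is,
$$c_0(t_k-t_{s_j})<4\varepsilon_j. \tag{12}$$
Since $\varepsilon_J<2\beta$ and $k\ge k_0$, it follows that $s_J>T\lceil\log\max\{1,\rho_0/\beta\}\rceil$. In particular, all these blocks exist.

Every point of a $j$-cell is within $\varepsilon_j/(2L)$ of its center. With (12) and Lemma 3.2, this gives two facts.

- On a cell discarded in $I_j$, the corresponding bracket in (3) exceeds $5\varepsilon_j-\varepsilon_j/2-4\varepsilon_j>0$. So neither $G_k$ nor $F$ vanishes there.
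- On a survivor of $I_j$ we have $\|F\|\le10\varepsilon_j$. So for $j<J$ every candidate of $I_j$ is critical.

**Step 2: the top level.** Let $U$ be the union of the candidates of $I_J$, and let $a$ be the center used to list them. There are at most $(30L/\gamma+2)^N\le B_J$ of them, so all are evaluated.

Lemma 3.1, (5) and the lower bound on $s_J$ give $\|F^{t_{s_J}}(a)\|\le4\beta$. By (12), $\|F(a)\|\le8\varepsilon_J$. Then (4) yields
$$\{x:\|F(x)\|\le5\varepsilon_J\}\subset Q(a,15\varepsilon_J/\gamma)\subset\operatorname{int}U. \tag{13}$$
Thus $\operatorname{int}U$ contains every zero of $F$, and $\deg(F,U)\ne0$ by Assumption 3.

**Step 3: proof of (i).** A cell meets $S_m$ exactly when its rank is at least $m$. Such candidates head each list. By Steps 1 and 2 and the hypothesis, all of them are evaluated in every block of the chain.

Let $x\in U\cap S_m$. It lies in a candidate of $I_J$. If that cell survives, $x$ lies in a candidate of $I_{J-1}$, and so on. This cannot continue to level $j_0$, because no critical $j_0$-cell meets $S_m$. So $x$ lies in a discarded cell.

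Therefore $G_k$ and $F$ are nonzero on the boundary of every $m$-cell in $U$. By additivity, one of these cells has nonzero degree for $F$. By Lemma 3.2 it is certified, and so $r_k\le\delta_m$.

**Step 4: proof of (ii).** Now every candidate of $I_m,\dots,I_J$ is evaluated. Let $W$ be the union of the survivors of $I_m$, of which there are at most $n_*$. On $W$ we have $\|F\|\le10\varepsilon_m\le5\varepsilon_J$, so $W\subset\operatorname{int}U$ by (13).

Every other $m$-cell of $U$ lies in a discarded cell, and these $m$-cells cover $U\setminus\operatorname{int}W$. By additivity and Lemma 3.2, some connected component of $W$ is certified. Its diameter is at most $n_*\delta_m$. □

### 6.2. Proof of Theorem 3.6

Here $F$ denotes the perturbed pseudogradient.

**Step 1: the algorithm.** Run Algorithm 3.1 on the even steps, with sampling interval $2h$. Divide the steps into periods of length $T'=2(p^{N+1}+D)$. Let $s$ be the first step of a period, and let $y$ be the output of Algorithm 3.1 at that step.

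Use the first $p^{N+1}$ odd steps of the period to evaluate each point of $y+h\{0,\dots,p-1\}^N$ at $p$ different times, in a fixed order. Interpolate in $t$ at each point, and then by tensor products in $x$. This gives a polynomial map $\Phi(x,t)$, known to all players when the period ends. At each step $k$ of the next period, play a zero of $\Phi(\cdot,t_k)$ nearest to $y$, or $y$ if there is none.

In the variables $((x-y)/h,(t-t_s)/h)$, the interpolation is a fixed linear operator that reproduces polynomials of total degree less than $p$. By Taylor's theorem, for every fixed $\omega>0$,
$$\|\Phi(x,t)-F^t(x)\|=O(h^p)\qquad\text{for }\|x-y\|\le\omega h,\quad 0\le t-t_s\le2T'h, \tag{14}$$
uniformly in $y$, $s$ and $\xi$.

**Step 2: exceptional perturbations.** Fix $k$ with $t_k\ge1+8\beta/c_0$, and let $s$ be the first step of the preceding period. For small $h$, step $s$ comes after the transient. By Theorem 3.4(c), $\operatorname{dist}(y,E(t_s))\le\lambda h$ with probability at least $1-\eta/2$, provided $\lambda$ is large enough.

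Let $H$ be the unperturbed pseudogradient at time $t_s$. Let $X$ be the set of points in $Q(z(t_s),\beta/\gamma)$ at which the Jacobian of $H$ is singular or has an inverse of norm greater than $\lambda$. By Cramer's rule, the Jacobian determinant is $O(1/\lambda)$ on $X$. The area formula gives $\operatorname{vol}H(X)=O(1/\lambda)$. Enlarge $\lambda$ so that $\mathbb P(\xi\in H(X))\le\eta/2$. This choice is independent of $h$ and $s$.

With probability at least $1-\eta$, there is thus an equilibrium $x^*\in E(t_s)$ with $\|x^*-y\|\le\lambda h$ whose Jacobian $A$ satisfies $\|A^{-1}\|\le\lambda$.

**Step 3: the error.** Put $\rho=\lambda(2c_0T'+1)h$ and $Q'=Q(x^*,\rho+2\lambda h)$. Let $\Psi$ be either $F^{t_k}$ or $\Phi(\cdot,t_k)$. By Assumption 2, Taylor's theorem and (14), for small $h$ we have
$$\|\Psi(x)-A(x-x^*)\|\le2c_0T'h+O(h^2)\le\rho/\lambda\qquad\text{on }Q'.$$
So $x\mapsto x-A^{-1}\Psi(x)$ maps $Q(x^*,\rho)$ into itself. By Brouwer's theorem, both choices of $\Psi$ have a zero there.

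It follows that $\|x(k)-y\|\le\rho+\lambda h$. Hence $x(k)\in Q'$, and (14) gives $\|F^{t_k}(x(k))\|=O(h^p)$. On $Q'$ the Jacobian of $F^{t_k}$ is $A+O(h)$, so for small $h$
$$\|F^{t_k}(x)-F^{t_k}(x')\|\ge\|x-x'\|/(2\lambda)\qquad\text{for }x,x'\in Q'.$$
Taking $x=x(k)$ and $x'$ the zero of $F^{t_k}$ found above gives $e_k=O(h^p)$. □
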